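# Three Players Are Harder Than Two: The Round Complexity of Decoupled Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds $N$ players need to reach a Nash equilibrium when each can evaluate only the gradient of its own loss. We consider unconstrained, smooth, strongly monotone games with condition number $\kappa$, in which the players interact through zero-sum terms along the edges of a connected graph. Suppose that the dimension $d$ is large, local work is unrestricted, and messages have any length between $\tilde O(Nd)$ and $2^{\sqrt d}$ bits. For large $\kappa$ and small relative error $\varepsilon$, we prove that the optimal number of rounds is $\Theta(\sqrt\kappa\log\frac1\varepsilon)$ if the graph is a star and $\Theta(\kappa\log\frac1\varepsilon)$ otherwise. The first case includes two-player minimax problems, where it improves quadratically on the worst-case rate of existing decoupled methods. The second case includes three players on a triangle. Both lower bounds hold for arbitrary randomized protocols. Finally, we show that with exact gradients the faster two-player rate becomes available when the number of local steps reaches $d$, up to factors polynomial in $\kappa\log\frac1\varepsilon$.

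## 1 Introduction

In many multi-agent learning problems, each player runs on its own device and sees only its own loss. Local computation is then cheap compared with communication. Zindari et al. [2024] proposed Decoupled SGD for this situation: each player takes $K$ gradient steps against outdated strategies of its opponents, and then the players synchronize. With exact gradients, their guarantee for strongly monotone games is $O(N\kappa^2\log\frac1\varepsilon)$ rounds.

The extragradient method needs $O(\kappa\log\frac1\varepsilon)$ rounds without any local steps. Later decoupled methods do better when the players interact weakly, but not in the worst case. For saddle problems, Luo et al. [2026] proved that linear dependence on the coupling is optimal among gradient-span methods. This suggests that local steps cannot reduce the worst-case number of rounds.

We show that the answer depends on who interacts with whom. In a two-player zero-sum game, the gradient of one player determines the whole interaction. Enough local steps therefore let that player simulate the effect of its strategy on the opponent, and about $\sqrt\kappa$ rounds suffice. With three players, each one is blind to the interaction between the other two. We prove that no amount of local work compensates for this.

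### 1.1 Contributions

- We give a method for stars, including two-player minimax games, that uses $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds (Theorem 1). Each player queries only its own, possibly noisy, gradient. One player makes many queries, at strategies that its opponents have not played.
- We prove that every other connected graph requires $\Omega(\kappa\log\frac1\varepsilon)$ rounds, and that stars require $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ (Theorem 2). The bounds hold in high dimension, even for messages of $2^{\sqrt d}$ bits, and make no span assumption. They determine the round complexity on every connected graph (Corollary 3).
- We prove that two players also need $\Omega(\kappa\log\frac1\varepsilon)$ rounds if $K\le d/\mathrm{poly}(\kappa,\log\frac1\varepsilon)$, even with unlimited messages (Theorem 4).

Sections 2 to 4 describe the problem, earlier work and the model. Section 5 presents the method, and Sections 6 and 7 state the bounds. The proofs are in the appendix.

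## 2 Problem formulation

Let $H$ be a connected graph on $N\ge2$ players. Player $n$ chooses $\mathbf x^n\in\mathbb R^d$, and we write $\mathbf z=(\mathbf x^1,\dots,\mathbf x^N)$. In a *zero-sum network game* on $H$, player $n$ minimizes

$$f_n(\mathbf z)=\varphi_n(\mathbf x^n)+\sum_{n'\sim n}\varphi_{nn'}(\mathbf x^n,\mathbf x^{n'}),\qquad \varphi_{n'n}(\mathbf x^{n'},\mathbf x^n)=-\varphi_{nn'}(\mathbf x^n,\mathbf x^{n'}).\tag{1}$$

All terms are continuously differentiable. The private cost $\varphi_n$ is convex, and $\varphi_{nn'}$ is convex in its first argument and concave in its second. This is a continuous version of the network games of Cai and Daskalakis [2011].

The graph is a *star* if one player, the *center*, belongs to every edge. The other players are *leaves*. Take player 1 as the center, and put $\mathbf x=\mathbf x^1$ and $\mathbf y=(\mathbf x^2,\dots,\mathbf x^N)$. The game is then

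$$\min_{\mathbf x}\max_{\mathbf y}f(\mathbf x,\mathbf y),\qquad f=\varphi_1(\mathbf x)+\sum_{n\ge2}\big[\varphi_{1n}(\mathbf x,\mathbf x^n)-\varphi_n(\mathbf x^n)\big].\tag{2}$$

For $N=2$, this is the general unconstrained convex-concave minimax problem.

## 3 Related works

**Decoupled methods for games.** Zindari et al. [2025] refined the analysis of Decoupled SGD to $O(\kappa^2\log\frac1\varepsilon)$ rounds, with faster rates for weakly coupled games. Yoon et al. [2025] studied the same update independently. The closest work is Luo et al. [2026]. For convex-concave problems with coupling constant $L_{xy}$ and radii $D_x,D_y$, they reach duality gap $\delta$ in $O(L_{xy}D_xD_y/\delta)$ rounds. They prove a matching lower bound for gradient-span methods. Our method uses the same oracles but lies outside that family.

**Oracle lower bounds.** Chain constructions give $\Omega(\kappa\log\frac1\varepsilon)$ gradient evaluations for minimax problems [Zhang et al., 2022]. Podlipnova et al. [2026] prove sharp blockwise bounds that also cover randomized methods. Arjevani and Shamir [2015] split a chain between two machines to obtain $\sqrt\kappa$-type round bounds for a structured class of minimization methods. We borrow these chains. We also borrow the flat regions that Woodworth and Srebro [2016] and Carmon et al. [2020] use to hide directions.

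**Communication complexity.** Bit lower bounds are known for equilibria of finite games [Hart and Mansour, 2010, Babichenko and Rubinstein, 2017] and for distributed optimization [Vempala et al., 2020]. Babichenko and Rubinstein also embed a hidden path using a code. Our round bounds rest on the number-on-the-forehead pointer jumping theorem of Viola and Wigderson [2009]. Lemma 6 is a version of that theorem, proved by their induction over many trees. The new ingredient is a smooth convex-concave function that stores exponentially many pointers and has curvature independent of their number (Lemma 7).

**Acceleration and gradient estimation.** Our outer loop is the accelerated extragradient scheme of Monteiro and Svaiter [2013], applied to a sum with a nonconvex part as in Kovalev et al. [2022]. The inner loop uses two-point estimates in the manner of Nesterov and Spokoiny [2017] and Shamir [2017].

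## 4 Setting and preliminaries

### 4.1 Notations and basic definitions

Let $G=(G_1,\dots,G_N)$ with $G_n=\nabla_{\mathbf x^n}f_n$. On a star, $G=(\nabla_{\mathbf x}f,-\nabla_{\mathbf y}f)$.

**Assumption 1.** *The operator $G$ is $L$-Lipschitz and $\mu$-strongly monotone. Its unique zero $\mathbf z^\star$, the Nash equilibrium, satisfies $\|\mathbf z^\star\|\le D$.*

**Assumption 2.** *Player $n$ may query any $\mathbf z$. It receives a fresh unbiased estimate of $G_n(\mathbf z)$ with variance at most $\sigma^2$.*

We write $\kappa=L/\mu$ and $\Lambda=\kappa\log\frac1\varepsilon$. The symbols $c,C,\kappa_0$ denote positive absolute constants.

**Protocols.** An $(R,K,B)$-protocol has $R$ rounds. In each round, every player makes at most $K$ adaptive queries, and then all players simultaneously broadcast $B$ bits each. After the last round, every player may make $K$ more queries and outputs its own strategy. The players know $H,d,L,\mu,D,\sigma$ and share randomness. Queries, messages and outputs are arbitrary functions of what the player has seen.

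A protocol is *$\varepsilon$-accurate* if, on every game (1) satisfying Assumption 1, its joint output satisfies $\|\hat{\mathbf z}-\mathbf z^\star\|\le\varepsilon D$ with probability at least $2/3$.

A lower bound needs a limit on $K$ or on $B$. Otherwise, each player could broadcast a fine table of its gradient.

## 5 A reconstruction method for stars

Consider first $f=\varphi_1(\mathbf x)+\mathbf x^\top\mathbf C\mathbf y-\varphi_2(\mathbf y)$. The center can read off $\mathbf C$ by querying $\nabla_{\mathbf x}f$ at $d+1$ values of $\mathbf y$. After that, it lacks only the private cost of its opponent.

The same holds for nonlinear interactions. Write $f(\mathbf x,\mathbf y)=F(\mathbf x,\mathbf y)-h(\mathbf y)$, where

$$h(\mathbf y)=-f(\mathbf 0,\mathbf y),\qquad F(\mathbf x,\mathbf y)=\int_0^1\langle\nabla_{\mathbf x}f(\zeta\mathbf x,\mathbf y),\mathbf x\rangle\,d\zeta .$$

The center can estimate $\nabla_{\mathbf y}F$ from two of its own queries:

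$$\frac{\langle\nabla_{\mathbf x}f(\zeta\mathbf x,\mathbf y+s\xi)-\nabla_{\mathbf x}f(\zeta\mathbf x,\mathbf y-s\xi),\ \mathbf x\rangle}{2s}\,\xi,\qquad \zeta\sim U[0,1],\quad \xi\sim\mathcal N(\mathbf 0,\mathbf I).\tag{3}$$

Communication is needed only for $h$. This function is smooth and convex, so acceleration applies.

The method runs in phases, each of which halves a bound $\Delta$ on the distance to $\mathbf z^\star$. Within a phase, we translate and rescale so that the starting point is $\mathbf 0$, $\Delta=\mu=1$ and $L=\kappa$. Define

$$M_{\mathbf w}(\mathbf x,\mathbf y)=\big(\nabla_{\mathbf x}f(\mathbf x,\mathbf y),\ -\nabla_{\mathbf y}F(\mathbf x,\mathbf y)+\nabla h(\mathbf w)+2\kappa(\mathbf y-\mathbf w)\big).$$

**Algorithm 1** One phase of the reconstruction method

1. Set $T=\lceil12\sqrt\kappa\rceil$, $\alpha_t=\frac t{4\kappa}$, $A_t=\frac{t(t+1)}{8\kappa}$ and $\mathbf y_0=\mathbf v_0=\mathbf 0$.
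2. For $t=1,\dots,T$:
   - The center **broadcasts** $\mathbf w_t=(A_{t-1}\mathbf y_{t-1}+\alpha_t\mathbf v_{t-1})/A_t$.
   - The leaves **broadcast** an estimate of $\nabla h(\mathbf w_t)$.
   - The center locally finds an approximate zero $\mathbf z_t=(\mathbf x_t,\mathbf y_t)$ of $M_{\mathbf w_t}$, using (3), and **broadcasts** it.
   - The leaves **broadcast** an estimate $\mathbf g_t$ of $-\nabla_{\mathbf y}f(\mathbf z_t)$, and the center sets $\mathbf v_t=\mathbf v_{t-1}-\alpha_t\mathbf g_t$.
3. Output $\mathbf z_T$.

## 6 Round complexity analysis

### 6.1 Stars

**Theorem 1.** *Let $H$ be a star and $\varepsilon\le1/2$. Under Assumptions 1 and 2, there is an $\varepsilon$-accurate protocol with*

$$R\le52\sqrt\kappa\,\Big\lceil\log_2\frac1\varepsilon\Big\rceil,\qquad K\le d\cdot\mathrm{poly}(N,\Lambda)\Big(1+\frac{d\sigma^2}{\mu^2\varepsilon^2D^2}\Big),\qquad B=O\big(Nd\log(Nd\kappa)\big).$$

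**Discussion.** Noise affects only the number of local steps.

The theorem also applies after regularization when $f$ is merely convex-concave, with a saddle point of norm at most $D$. For $\delta\le LD^2$, apply it to $G(\mathbf z)+\mu\mathbf z$ with $\mu=\delta/(6D^2)$ and $\varepsilon=\mu/L$. The regularized zero has norm at most $D$, so $\|G(\hat{\mathbf z})\|\le2\mu D$ and $\|\hat{\mathbf z}\|\le2D$. The duality gap over the ball of radius $D$ is therefore at most $\delta$.

This takes $\tilde O(\sqrt{LD^2/\delta})$ rounds. On unconstrained problems with $L_{xy}\asymp L$ and $D_x\asymp D_y$, the optimal gradient-span method of Luo et al. [2026] takes $O(LD^2/\delta)$.

### 6.2 Lower bounds for all protocols

**Theorem 2.** *Let $\kappa\ge\kappa_0$, $\varepsilon\le1/64$, $B\ge2$ and $d\ge C\Lambda^7\log B$. Every $\varepsilon$-accurate protocol with $B$-bit messages satisfies the following, even if $\sigma=0$ and each player knows its entire loss function.*

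*(a) If $H$ is not a star, then $R\ge c\,\kappa\log\frac1\varepsilon$.*

*(b) If $H$ is a star, then $R\ge c\sqrt\kappa\log\frac1\varepsilon$.*

**Corollary 3.** *Let $\kappa\ge\kappa_0$, $\varepsilon\le1/64$, $d\ge C\Lambda^{14}$ and $CNd\log(Nd\kappa/\varepsilon)\le B\le2^{\sqrt d}$. With exact gradients and no limit on $K$, the smallest number of rounds of an $\varepsilon$-accurate protocol is*

$$\Theta\Big(\sqrt\kappa\log\frac1\varepsilon\Big)\ \text{ if $H$ is a star},\qquad\Theta\Big(\kappa\log\frac1\varepsilon\Big)\ \text{ otherwise}.$$

**Discussion.** In this regime, the term $\exp(-R/(N\kappa^2))$ of Zindari et al. [2024] can be improved to $\exp(-\Theta(R/\kappa))$ for $N\ge3$, and no further. For two-player minimax games, the limit is $\exp(-\Theta(R/\sqrt\kappa))$.

In part (a), the private costs of the hard games are public quadratics. Subtracting each of them from a neighbor's loss gives $\sum_nf_n=0$ without changing $G$. Two players who know their losses in such an exactly zero-sum game need no communication at all. Three players need $\Omega(\kappa\log\frac1\varepsilon)$ rounds.

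## 7 How many local steps are needed

The factor $d$ in the local work of Theorem 1 cannot be removed.

**Theorem 4.** *Let $H$ be any connected graph, for example a single edge. Let $\kappa\ge\kappa_0$, $\varepsilon\le1/64$, $K\ge1$ and $d\ge C\Lambda^5K$. Every $\varepsilon$-accurate protocol with $K$ queries per player and round has $R\ge c\,\kappa\log\frac1\varepsilon$, even if $\sigma=0$ and messages are unlimited.*

**Discussion.** For two players with exact gradients, Theorems 1 and 4 locate a threshold. Below $K=d/\mathrm{poly}(\Lambda)$, local steps save at most a constant factor over extragradient in the worst case. Above $K=d\cdot\mathrm{poly}(\Lambda)$, they save a factor of order $\sqrt\kappa$.

## 8 Conclusion

For smooth, strongly monotone zero-sum network games in high dimension, local work improves the worst-case order of the number of rounds exactly when one player takes part in every interaction. Our hard games are not quadratic, and we do not know whether Theorem 2(a) holds for quadratic games on a triangle. We have not optimized the polynomials in $\Lambda$, and the trade-off for $K$ between the two thresholds remains open.

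## A Appendix

**Lemma 5** (Cross-gradient estimate). *Let $G$ be $\kappa$-Lipschitz, $\mathbf y\in\mathbb R^p$ and $\|\mathbf x\|\le r$. With oracle variance $\sigma^2$, the estimate (3) of $\nabla_{\mathbf y}F(\mathbf x,\mathbf y)$ has bias at most $2\kappa s\sqrt p$. Its second moment is at most $7p\kappa^2r^2+p\sigma^2r^2/(2s^2)$.*

*Proof.* Averaging over the noise and $\zeta$ gives $[F(\mathbf x,\mathbf y+s\xi)-F(\mathbf x,\mathbf y-s\xi)]\xi/(2s)$. By Gaussian integration by parts, its mean is $\mathbb E\nabla_{\mathbf y}F(\mathbf x,\mathbf y+s\xi)$. The bias bound follows because $\nabla_{\mathbf y}F(\mathbf x,\cdot)$ is $2\kappa$-Lipschitz.

For fixed $\zeta$, the noiseless scalar factor in (3) is an odd, $\kappa r$-Lipschitz function of $\xi$. Gaussian concentration bounds its fourth moment by $16(\kappa r)^4$. Since $\mathbb E\|\xi\|^4\le3p^2$, Cauchy–Schwarz gives the first term. The two centered oracle errors add at most $p\cdot2\sigma^2r^2/(4s^2)$. □

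For the next lemma, let the *layers* $X_j:[W]^{j-1}\to[W]$, $j=1,\dots,k$, be independent uniformly random functions. They define a path in the $W$-ary tree by $u_0=\emptyset$, $i_j=X_j(u_{j-1})$ and $u_j=(u_{j-1},i_j)$.

**Lemma 6** (Pointer jumping; after Viola and Wigderson, 2009). *Suppose that $k$ speakers act once each, in order. Speaker $j$ sees the earlier messages and all layers except $X_j$. The first $k-1$ speakers write $B\ge1$ bits each, and the last one guesses $i_k$. The guess is correct with probability at most $6k^2B/W$.*

*Proof.* We may take the speakers to be deterministic and assume $\gamma:=W/(k^2B)\ge1$. Put $s=kB$ and $\Gamma=2^{1/k}(1+1/k)$.

Consider $M$ independent trees of depth $j\le k$, with one protocol for each tree. Speaker $l$ of a protocol sees the earlier messages of that protocol, and all layers of all trees except the $l$-th layers. Let $Z$ count the correct protocols. We prove by induction on $j$ that, for every $M$,

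$$\mathbb E\gamma^Z\le\Gamma^{jM}.\tag{4}$$

For $j=1$, the guesses are constants, so $\mathbb E\gamma^Z\le(1+\gamma/W)^M\le\Gamma^M$.

For $j>1$, let $I\in[W]^M$ collect the root pointers and let $Y$ collect all other layers. The $M$ first messages depend only on $Y$. Take independent copies $I^1,\dots,I^s$ of $I$. Jensen's inequality gives

$$(\mathbb E\gamma^Z)^s\le\mathbb E_Y\big(\mathbb E_I\gamma^{Z(Y,I)}\big)^s=\mathbb E\,\gamma^{\sum_rZ(Y,I^r)}.$$

Call $(t,r)$ a repeat if $I^r_t=I^{r'}_t$ for some $r'<r$, and let $J$ count the repeats. The other pairs $(t,r)$ select at most $Ms$ distinct subtrees of depth $j-1$. Condition on $I^1,\dots,I^s$ and on all unselected subtrees.

Fix any of the $2^{BM}$ possible values of the first messages. Running protocol $t$ from its second speaker, with root pointers $I^r$, gives a protocol for the subtree selected by $(t,r)$. These protocols satisfy the induction hypothesis. Counting every repeat as correct and summing over the values of the first messages, we get

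$$\mathbb E\big[\gamma^{\sum_rZ(Y,I^r)}\,\big|\,I^1,\dots,I^s\big]\le\gamma^J\,2^{BM}\,\Gamma^{(j-1)Ms}.$$

Given the earlier draws, each pair is a repeat with probability at most $s/W$. Hence $\mathbb E\gamma^J\le(1+\gamma s/W)^{Ms}=(1+1/k)^{Ms}$. Taking $s$-th roots proves (4).

For $M=1$ and $j=k$, we obtain $\gamma\Pr[\text{correct}]\le\Gamma^k\le2e<6$. □

A list of unit vectors is *$\nu$-incoherent* if any two of its entries have inner product at most $\nu$ in absolute value. A *$\nu$-matching* is a finite list of pairs $(\mathbf a_i,\mathbf a_i')$ of unit vectors in $\mathbb R^m$ such that both $(\mathbf a_i)$ and $(\mathbf a_i')$ are $\nu$-incoherent.

**Lemma 7** (Storing a matching). *Let $0<\tau\le1/8$ and $\nu=\tau^2/40$. For every $\nu$-matching there is a $C^2$ convex-concave function $\Psi$ on $\mathbb R^m\times\mathbb R^m$ such that $\|\nabla^2\Psi\|\le C_0$, where $C_0$ is absolute, and*

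$$\nabla\Psi(\mathbf a_i,\mathbf a_i')=\big((1+2\tau)\mathbf a_i,\ (1-2\tau)\mathbf a_i'\big)\quad\text{for every }i.$$

*Proof.* **One pair.** Choose an even $C^1$ function $\beta$ that equals 1 on $[0,\tau]$, equals 0 on $[2\tau,\infty)$, and satisfies $-2/\tau\le\beta'\le0$ on $[0,\infty)$. Put $b(s)=\int_0^s\beta$, so that $|b|\le2\tau$. Define

$$q(s,t)=st-b(s)b(t)+2\tau\big(|s|-|b(s)|\big)-2\tau\big(|t|-|b(t)|\big).$$

This function is $C^2$ and vanishes on $[-\tau,\tau]^2$. Its second derivatives are

$$q_{ss}=2\tau|\beta'(s)|-\beta'(s)b(t)\in[0,8],\qquad q_{tt}=-2\tau|\beta'(t)|-b(s)\beta'(t)\in[-8,0],$$

and $q_{st}=1-\beta(s)\beta(t)\in[0,1]$. Thus $q$ is convex-concave and $\|\nabla^2q\|\le9$. Also $\nabla q(1,1)=(1+2\tau,1-2\tau)$.

**All pairs.** The function $Q(\mathbf x,\mathbf y)=\sum_iq(\langle\mathbf a_i,\mathbf x\rangle,\langle\mathbf a_i',\mathbf y\rangle)$ is convex-concave. At $(\mathbf a_i,\mathbf a_i')$, all other terms have their arguments in $[-\tau,\tau]^2$. Hence $Q$ has the required gradients.

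By Gershgorin's theorem, any at most $40/\tau^2$ vectors of a $\nu$-incoherent list have a Gram matrix of norm at most 2. If $\|\mathbf x\|\le3$, then fewer than $18/\tau^2$ indices satisfy $|\langle\mathbf a_i,\mathbf x\rangle|>\tau$. Otherwise, $\lceil18/\tau^2\rceil$ of them would give $18<\sum\langle\mathbf a_i,\mathbf x\rangle^2\le2\|\mathbf x\|^2\le18$. The same holds for $\mathbf y$.

On $\{\|\mathbf x\|,\|\mathbf y\|\le3\}$, fewer than $36/\tau^2$ terms therefore have a nonzero Hessian at any point. The Gram bound gives $\|\nabla^2Q\|\le18$ there. Since $Q$ and $\nabla Q$ vanish at the origin, both are bounded by absolute constants on this set.

**Extension.** Let $\chi:\mathbb R^m\to[0,1]$ be a radial $C^2$ cutoff that equals 1 for $\|\mathbf x\|\le2$ and 0 for $\|\mathbf x\|\ge3$. Its first two derivatives can be bounded by absolute constants.

Let $\omega(\mathbf x)=\omega_0(\|\mathbf x\|)$, where $\omega_0$ is $C^2$, vanishes on $[0,3/2]$, and has $0\le\omega_0''\le1$ with $\omega_0''=1$ on $[7/4,\infty)$. Then $0\preceq\nabla^2\omega\preceq\mathbf I$, and $\nabla^2\omega\succeq\mathbf I/8$ for $\|\mathbf x\|\ge2$. Set

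$$\Psi(\mathbf x,\mathbf y)=\chi(\mathbf x)\chi(\mathbf y)Q(\mathbf x,\mathbf y)+C_1\big(\omega(\mathbf x)-\omega(\mathbf y)\big).\tag{5}$$

In $\nabla^2_{\mathbf{xx}}\Psi$, the term $\chi(\mathbf x)\chi(\mathbf y)\nabla^2_{\mathbf{xx}}Q$ is positive semidefinite. The terms containing derivatives of $\chi$ are bounded by an absolute constant and vanish for $\|\mathbf x\|\le2$. A large absolute $C_1$ thus makes $\Psi$ convex in $\mathbf x$, and likewise concave in $\mathbf y$. The full Hessian is bounded by an absolute constant, and $\Psi=Q$ when $\|\mathbf x\|,\|\mathbf y\|\le3/2$. □

### A.1 Chain games

For $\theta\in(0,1/2]$ and $\varepsilon\le1/64$, put

$$\rho=1-\theta,\quad\tau=\frac\theta4,\quad\nu=\frac{\tau^2}{40},\quad S=\frac1{\sqrt{1-\rho^2}},\quad k_0=\Big\lfloor\frac{\ln(1/(8\varepsilon))}{2\theta}\Big\rfloor,\quad k=k_0+\Big\lceil\frac1\theta\Big\rceil.$$

Both $k_0$ and $k$ are $\Theta(\theta^{-1}\log\frac1\varepsilon)$ when $\theta$ is small.

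We are given a public unit vector $\mathbf a_0$ and $\nu$-matchings $\mathcal M_1,\dots,\mathcal M_k$ in $\mathbb R^m$ that contain a path: $(\mathbf a_{j-1},\mathbf a_j)\in\mathcal M_j$ for all $j$. Assume $d\ge(k+1)m$. Each *level* $j=0,\dots,k$ is a separate block $\mathbf p_j\in\mathbb R^m$ of some player's strategy.

We build games with $\mathbf p_j^\star=\rho^j\mathbf a_j$ and $\|\mathbf z^\star\|\le D:=2S$. Rescaling strategies and losses then gives any $L,\mu,D$ with the same $\kappa$.

An output *finds* level $j$ if $\|\hat{\mathbf p}_j-\rho^j\mathbf a_j\|<\rho^j/2$. We have

$$\|\hat{\mathbf z}-\mathbf z^\star\|\le\varepsilon D\quad\Longrightarrow\quad\text{some level }j\in[k_0,k]\text{ is found.}\tag{6}$$

Indeed, $\rho^{k_0}\ge e^{-2\theta k_0}\ge8\varepsilon$. If no such level is found, the squared error is at least $\frac14\sum_{j=k_0}^k\rho^{2j}\ge\frac14(1-e^{-2})\rho^{2k_0}S^2>\varepsilon^2D^2$.

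**Lemma 8** (Competitive chain). *Let $n_0,\dots,n_k$ be a walk in $H$, and let $\theta=C_2/\kappa\le1/2$ with $C_2=2+4C_0$. There is a game (1) with condition number $\kappa$ in which $n_j$ owns level $j$, $\mathbf p_j^\star=\rho^j\mathbf a_j$ and $\|\mathbf z^\star\|\le S$. Only the losses of $n_{j-1}$ and $n_j$ depend on $\mathcal M_j$.*

*Proof.* Let $\Psi_j$ store $\mathcal M_j$ as in Lemma 7. Player $n_{j-1}$ pays player $n_j$ the amount

$$\ell_j(\mathbf p_{j-1},\mathbf p_j)=\rho^{2j-1}\,\Psi_j\big(\rho^{1-j}\mathbf p_{j-1},\ \rho^{-j}\mathbf p_j\big).$$

This function is convex-concave, and $\|\nabla^2\ell_j\|\le C_0/\rho\le2C_0$. Put

$$\lambda'=\frac{1-2\tau}\rho\in[1,2],\qquad\lambda=\lambda'-\rho(1+2\tau).$$

Since $\rho=1-4\tau$, we have $\lambda\ge(1+2\tau)-(1-2\tau)=\theta$.

Level $k$ has private cost $\frac{\lambda'}2\|\mathbf p_k\|^2$. All other coordinates, including unused ones, have cost $\frac\lambda2\|\cdot\|^2$. Level 0 has the additional cost $-\lambda'\langle\mathbf a_0,\mathbf p_0\rangle$.

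Each payment contributes a monotone operator, so $G$ is $\theta$-strongly monotone. The odd payments act on disjoint blocks, and so do the even ones. Hence $G$ is $C_2$-Lipschitz.

Set $\mathbf p_j=\rho^j\mathbf a_j$ for all $j$, and set the unused coordinates to zero. For $j<k$, Lemma 7 shows that block $j$ of $G$ equals

$$\big[\lambda+\rho(1+2\tau)-\lambda'\big]\rho^j\mathbf a_j=\mathbf 0.$$

The last term comes from $-\ell_j$ if $j\ge1$, and from the linear cost if $j=0$. Block $k$ equals $(\lambda'-\lambda')\rho^k\mathbf a_k=\mathbf 0$. This point is therefore $\mathbf z^\star$. □

**Lemma 9** (Convex chain). *Let players 1 and 2 be adjacent, and let $\theta=\sqrt{24/\kappa}\le1/2$. There is a game (1) with condition number $\kappa$ in which player 1 owns all levels, $\mathbf p_j^\star=\rho^j\mathbf a_j$ and $\|\mathbf z^\star\|\le2S$. Only $f_1$ depends on the odd matchings, and only $f_2$ on the even ones.*

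*Proof.* Let $U_j(\mathbf p_{j-1},\mathbf p_j)$ be half the squared distance to the convex set

$$\big\{(\mathbf p,\mathbf p'):\ \langle\mathbf a,\mathbf p\rangle-\langle\mathbf a',\mathbf p'\rangle\le\theta\rho^{j-1}/2\ \text{ for all }(\mathbf a,\mathbf a')\in\mathcal M_j\big\}.$$

The function $U_j$ is convex and 1-smooth. Project $(\rho^{j-1}\mathbf a_{j-1},\rho^j\mathbf a_j)$ onto the half-space of the pair $(\mathbf a_{j-1},\mathbf a_j)$. The result is $\rho^{j-1}\big((1-\frac\theta4)\mathbf a_{j-1},(1-\frac{3\theta}4)\mathbf a_j\big)$. It satisfies all other constraints because $2\nu\le\theta/2$, so it is also the projection onto the whole set. Thus

$$\nabla U_j(\rho^{j-1}\mathbf a_{j-1},\rho^j\mathbf a_j)=\tfrac\theta4\rho^{j-1}(\mathbf a_{j-1},-\mathbf a_j).\tag{7}$$

Put $\lambda=\theta^2/(4\rho)$ and $\lambda'=\theta/(4\rho)$. Let $V$ be the quadratic on $\mathbb R^d$ with curvature $\lambda'$ on level $k$, curvature $\lambda$ elsewhere, and linear term $-\lambda'\langle\mathbf a_0,\mathbf p_0\rangle$. By (7), the gradient of $V+\sum_jU_j$ vanishes at the point $\mathbf x^\star$ with blocks $\rho^j\mathbf a_j$ and zeros elsewhere.

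The functions $P_1=V/2+\sum_{j\text{ odd}}U_j$ and $P_2=V/2+\sum_{j\text{ even}}U_j$ are $\theta^2/8$-strongly convex and 2-smooth. Let $P_2^*$ be the convex conjugate of $P_2$, and set

$$f_1=P_1(\mathbf x)+\tfrac\theta2\langle\mathbf x,\mathbf y\rangle,\qquad f_2=P_2^*(\tfrac\theta2\mathbf y)-\tfrac\theta2\langle\mathbf x,\mathbf y\rangle.$$

Any other player has loss $\frac12\|\mathbf x^n\|^2$. By conjugacy, $P_2^*(\frac\theta2\,\cdot)$ is also $\theta^2/8$-strongly convex and 2-smooth. Hence $G$ is $\theta^2/8$-strongly monotone and 3-Lipschitz.

The equilibrium is $\mathbf x^\star$ together with $\mathbf y^\star=\frac2\theta\nabla P_2(\mathbf x^\star)$. Since $\nabla P_2(\mathbf x^\star)=\frac12\sum_j(-1)^j\nabla U_j(\mathbf x^\star)$, its block $j$ has norm at most $\theta\rho^j/2$ by (7). Therefore $\|\mathbf y^\star\|\le S$. □

### A.2 Proof of Theorem 1

*Proof.* We analyze one normalized phase, in which $\|\mathbf z^\star\|\le1$. Define $\mathbf x(\mathbf y)=\arg\min_{\mathbf x}f(\mathbf x,\mathbf y)$ and $\psi(\mathbf y)=-f(\mathbf x(\mathbf y),\mathbf y)$, and let $\psi^\star=\psi(\mathbf y^\star)$.

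The map $\mathbf x(\cdot)$ is $\kappa$-Lipschitz. The function $\psi$ is convex, with $\nabla\psi(\mathbf y)=-\nabla_{\mathbf y}f(\mathbf x(\mathbf y),\mathbf y)$, so it is $2\kappa^2$-smooth. Consequently $\sqrt{\psi-\psi^\star}$ is $\kappa$-Lipschitz. Strong concavity and strong convexity give

$$\psi(\mathbf y)-\psi^\star=[f(\mathbf z^\star)-f(\mathbf x^\star,\mathbf y)]+[f(\mathbf x^\star,\mathbf y)-f(\mathbf x(\mathbf y),\mathbf y)]\ge\tfrac12\|(\mathbf x(\mathbf y),\mathbf y)-\mathbf z^\star\|^2.\tag{8}$$

**The exact step.** We have

$$M_{\mathbf w}(\mathbf x,\mathbf y)=G(\mathbf x,\mathbf y)+\big(\mathbf 0,\ \nabla h(\mathbf w)-\nabla h(\mathbf y)+2\kappa(\mathbf y-\mathbf w)\big).$$

Since $h$ is convex and $\kappa$-smooth, $M_{\mathbf w}$ is 1-strongly monotone and $3\kappa$-Lipschitz. Its zero $\mathbf z^+=(\mathbf x^+,\mathbf y^+)$ satisfies $\mathbf x^+=\mathbf x(\mathbf y^+)$. With $\mathbf g=\nabla\psi(\mathbf y^+)$, it also satisfies

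$$\|\mathbf g-2\kappa(\mathbf w-\mathbf y^+)\|=\|\nabla h(\mathbf y^+)-\nabla h(\mathbf w)\|\le\kappa\|\mathbf w-\mathbf y^+\|.$$

Squaring gives $\langle\mathbf g,\mathbf w-\mathbf y^+\rangle\ge\|\mathbf g\|^2/(4\kappa)$.

Let $E_t=A_t(\psi(\mathbf y_t)-\psi^\star)+\frac12\|\mathbf v_t-\mathbf y^\star\|^2$, so that $E_0\le\frac12$. Take $\mathbf w=\mathbf w_t$, and let $E_t^+$ be the same expression evaluated at $\mathbf y^+$ and $\mathbf v_{t-1}-\alpha_t\mathbf g$. Using convexity, $A_t=A_{t-1}+\alpha_t$ and $\alpha_t^2\le A_t/(2\kappa)$, we get

$$\begin{aligned}E_t^+-E_{t-1}&\le A_{t-1}\langle\mathbf g,\mathbf y^+-\mathbf y_{t-1}\rangle+\alpha_t\langle\mathbf g,\mathbf y^+-\mathbf v_{t-1}\rangle+\tfrac12\alpha_t^2\|\mathbf g\|^2\\&=-A_t\langle\mathbf g,\mathbf w_t-\mathbf y^+\rangle+\tfrac12\alpha_t^2\|\mathbf g\|^2\le0.\end{aligned}$$

**Errors.** Let $\eta=1/(600\kappa^{3/2})$. Suppose that at every step

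$$\|\mathbf z_t-\mathbf z^+\|\le\eta,\qquad\|\mathbf g_t+\nabla_{\mathbf y}f(\mathbf z_t)\|\le\eta.\tag{9}$$

Then $\|\mathbf g_t-\mathbf g\|\le2\kappa\eta$. Since $A_t\le25$ and $\alpha_t\le4$, it follows that $\sqrt{E_t}\le\sqrt{E_t^+}+11\kappa\eta$. Summing over at most $T\le13\sqrt\kappa$ steps gives $E_t\le1$ throughout.

By (8), $\|\mathbf z^+-\mathbf z^\star\|^2\le2/A_t$. In particular, $\|\mathbf z^+\|\le4\sqrt\kappa$ at every step. Since $A_T\ge18$, we obtain $\|\mathbf z_T-\mathbf z^\star\|\le\frac13+\eta\le\frac12$. Thus $\lceil\log_2\frac1\varepsilon\rceil$ phases of $4T$ rounds suffice.

**Local work and bits.** It remains to ensure (9), which we do inductively in $t$. Starting from $\mathbf 0$, the center iterates $\mathbf z\leftarrow\mathbf z-\widehat M(\mathbf z)/(9\kappa^2)$, where $\widehat M$ estimates $M_{\mathbf w_t}$. The exact iteration contracts by the factor $1-1/(18\kappa^2)$.

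If every estimate has error at most $\eta/8$, all iterates have norm at most $9\sqrt\kappa$. After $O(\kappa^2\log(2\kappa))$ iterations, they are within $\eta/2$ of $\mathbf z^+$.

It suffices to obtain each of $\nabla h(\mathbf w_t)$, $\nabla_{\mathbf x}f$, $\nabla_{\mathbf y}F$ and $\mathbf g_t$ to accuracy $\eta/24$. The whole protocol uses $\mathrm{poly}(\Lambda)$ such estimates. The normalized noise level is at most $\tilde\sigma=\sigma/(\mu\varepsilon D)$.

Apply Lemma 5 with $p=(N-1)d$, $r=9\sqrt\kappa$ and $s=\eta/(96\kappa\sqrt p)$. By Chebyshev's inequality and a union bound, averages of $d\cdot\mathrm{poly}(N,\Lambda)(1+d\tilde\sigma^2)$ samples make all estimates accurate with probability at least $2/3$.

On this event, every broadcast vector has norm $\mathrm{poly}(\kappa)$. Rounding it to Euclidean precision $\eta/(100\kappa)$ fits within these error allowances and costs $O(Nd\log(Nd\kappa))$ bits. Out-of-range values are clipped. The rounded $\mathbf z_T$ is known to all players and starts the next phase. □

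### A.3 Proof of Theorem 2 and Corollary 3

*Proof of Theorem 2.* **The hard games.** For (a), a connected graph that is not a star contains a triangle or a path with three edges. Use Lemma 8 with the periodic walk $1,2,3,1,2,3,\dots$ on the triangle, or $1,2,3,4,3,2,1,2,\dots$ on the path. For (b), use Lemma 9.

Say that a player *holds* layer $j$ if the lemma allows its loss to depend on $\mathcal M_j$. In all three cases, at most four players hold any layers, and

$$\text{no player holds six consecutive layers.}\tag{10}$$

Let $W$ be the smallest power of two with $W\ge12k^3(4B+\log_2W)$. Then $\log W=O(\log(kB))$.

Assign a unit vector $\mathbf a_u\in\mathbb R^m$ to each vertex $u$ of the $W$-ary tree of depth $k$, so that the vectors at each depth are $\nu$-incoherent. By Hoeffding's inequality, normalized random sign vectors do this with positive probability for $m=\lceil5\nu^{-2}k\ln W\rceil$. Fix such an assignment. Since $\theta\ge1/\kappa$, we have $(k+1)m=O(\Lambda^7\log B)$, so the levels fit in dimension $d$.

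Draw the layers $X_j$ as in Lemma 6. Let $\mathcal M_j$ consist of the pairs $(\mathbf a_u,\mathbf a_{(u,X_j(u))})$ for $u\in[W]^{j-1}$. Distinct vertices have distinct children, so this is a $\nu$-matching. The path is $\mathbf a_j=\mathbf a_{u_j}$.

**The reduction.** Suppose that $6R+7\le k_0$. Fix the randomness of the protocol, a level $j\in[k_0,k]$, and the layers after $j$.

Add a round $R+1$. In it, the owner of level $j$ finds the depth-$j$ vertex whose vector is closest to $\hat{\mathbf p}_j/\rho^j$, and broadcasts the last index of that vertex. The vectors are at distance at least 1 from each other. Hence this index equals $i_j$ whenever level $j$ is found.

We simulate round $r$ with speakers $6r-5,\dots,6r$ of Lemma 6. A player's message depends only on the layers it holds and on the messages of earlier rounds. By (10), one of these six speakers sees all the layers that the player holds, and can write its message. Messages of players who hold no layers can be computed by everyone and need not be written.

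Each speaker writes at most $4B+\log_2W$ bits. Speaker $j\ge6R+7$ then repeats the index announced in round $R+1$. By Lemma 6, level $j$ is found with probability at most $6k^2(4B+\log_2W)/W\le1/(2k)$.

By (6) and a union bound, the protocol succeeds with probability at most $1/2$ on the random game. It is therefore not $\varepsilon$-accurate.

Every $\varepsilon$-accurate protocol thus has $R\ge(k_0-6)/6$. For $\kappa\ge\kappa_0$, this is $\Omega(\theta^{-1}\log\frac1\varepsilon)$. We have $\theta=C_2/\kappa$ in (a) and $\theta=\sqrt{24/\kappa}$ in (b). □

*Proof of Corollary 3.* The assumptions give $\log B\le\sqrt d$, so Theorem 2 applies. Theorem 1 gives the upper bound on stars.

On any graph, use extragradient with step size $1/(2L)$. Each iteration takes two rounds and contracts the distance to $\mathbf z^\star$ by a factor $1-\Omega(1/\kappa)$ [Tseng, 1995]. Rounding the broadcast strategies to joint precision $c\varepsilon D/\kappa$ adds at most $\varepsilon D/2$ to the final error. This takes $O(d\log(Nd\kappa/\varepsilon))$ bits per message. □

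### A.4 Proof of Theorem 4

*Proof.* Use Lemma 8 with the walk $1,2,1,2,\dots$ on one edge, and let $m=\lfloor d/(k+1)\rfloor$. Draw $\mathbf a_1,\dots,\mathbf a_k$ independently and uniformly from the unit sphere. Let $\mathcal M_j$ be the single pair $(\mathbf a_{j-1},\mathbf a_j)$. The losses of all other players are public. Fix the randomness of the protocol and suppose that $R+1<k_0$.

For a query, write $\bar{\mathbf p}_j=\rho^{-j}\mathbf p_j$. The query *hits* level $j$ if $\|\bar{\mathbf p}_j\|\le3$ and $|\langle\mathbf a_j,\bar{\mathbf p}_j\rangle|>\tau$.

By (5), block $j$ of the answer is a linear combination of $\bar{\mathbf p}_j$ and $\mathbf a_j$. Its coefficients depend only on the query and on the numbers $\langle\mathbf a_i,\bar{\mathbf p}_i\rangle$. For $j\ge1$, the coefficient of $\mathbf a_j$ is zero unless the query hits level $j-1$, $j$ or $j+1$.

**A disclosure process.** Order the $R+1$ stages of queries as follows. In stage $r$, the player who does not own level $r$ makes its queries. Then $\mathbf a_r$ is disclosed, and the owner makes its queries. This ordering does not change the protocol, because the two players do not communicate within a stage.

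After each query, disclose all the numbers $\langle\mathbf a_i,\bar{\mathbf p}_i\rangle$. Treat the joint output as one last query. There are at most $n_q=2K(R+1)+1\le3Kk$ queries.

Whenever a player queries, every undisclosed level that it owns has only undisclosed neighbors. Until some query hits an undisclosed level, the answers therefore contain no undisclosed vector $\mathbf a_j$. Consider the modified process in which such terms are always dropped from the answers. It produces the same queries as the real process, up to and including the first hit of an undisclosed level.

**The probability of a hit.** Fix $j$ and condition on all $\mathbf a_i$ with $i\ne j$. Before its disclosure, the modified process accesses $\mathbf a_j$ only through at most $n_q$ adaptively chosen inner products.

Orthonormalize the corresponding directions, adding further ones if needed. We may assume $n_q\le m$, since otherwise the bound below is trivial. By rotational invariance, the coordinates of $\mathbf a_j$ along these directions are distributed as the first $n_q$ coordinates of a uniform unit vector. Their squares have expected sum $n_q/m$, and a hit forces this sum above $\tau^2/9$.

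By Markov's inequality and a union bound, some undisclosed level is hit with probability at most

$$\frac{9kn_q}{m\tau^2}=O\Big(\frac{K\Lambda^5}d\Big).$$

This is at most $1/2$ when $C$ is large.

The levels $j\ge k_0$ are never disclosed, and an output that finds a level also hits it. By (6), the protocol succeeds with probability at most $1/2$. Hence every $\varepsilon$-accurate protocol has $R\ge k_0-1=\Omega(\kappa\log\frac1\varepsilon)$. □
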